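# UNIFORM $\ell_1$ RECOVERY FROM SPARSE PIXEL-DOMAIN MEASUREMENTS: OPTIMAL SAMPLING FOR WAVELETS AND A CRITERION FOR OTHER BASES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparse measurement matrices are cheap to apply, but their guarantees for recovering all sparse signals concern mainly the pixel basis and bases with flat atoms. Images are sparse in wavelets, which are neither. We study a $\{0,\pm1\}$ operator formed from $d$ independently scrambled layers of block sums. For Haar and Daubechies wavelets, we prove that $M=O(K\log(eN/K))$ measurements with $d=O(\log(eN/K))$ nonzeros per column let $\ell_1$ minimization recover all $K$-sparse images of $N$ pixels, stably and with high probability. The order of $M$ is optimal. For any fixed orthonormal basis, let $\mu$ be its largest entry and $\Lambda$ the largest sum of $K$ magnitudes in a row. Then $d=O((1+\mu\Lambda)\log N)$ suffices, with $M=O(K\log N\log(2+\Lambda))$. A converse shows that the factor $\mu\Lambda$ is unavoidable for this operator when $M$ is below a constant times $\sqrt N$. In that range, for bases with enough entries of order $\mu$, we determine the null space constant up to logarithmic changes in $d$ and $M$ and a small additive error.

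***Index Terms***— Compressed sensing, sparse matrices, wavelets, null space property, expanders

## 1. INTRODUCTION

A compressive camera forms linear combinations of pixels, while the image it records is sparse in some other basis. To keep memory and arithmetic low, each pixel should enter only a few measurements.

Gan, Do and Tran [1] proposed the scrambled block Hadamard ensemble (SBHE) for this purpose. They found that blocks of 32 pixels perform about as well as a dense operator, including with wavelet and total variation (TV) reconstruction. Their theorem, however, treats one fixed signal and requires every entry of the basis to be $O(N^{-1/2})$. They remarked that this density assumption seemed unnecessary in practice. They also set aside binary expander matrices as usable only in the transform domain. This leaves a basic question: in which bases does $\ell_1$ minimization work with a sparse pixel-domain operator, and how sparse can that operator be?

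We address this question for a stack of $d$ signed, independently scrambled layers. The basis is fixed before the operator is drawn, and one draw then serves all signals.

- **Wavelets** (Theorem 1). The optimal $M=O(K\log(eN/K))$ is attained with $d=O(\log(eN/K))$. At a fixed sampling rate, the block size does not grow with the image.
- **General bases** (Theorem 2). With pixels assigned to blocks independently, $d=O((1+\mu\Lambda)\log N)$ suffices for $M=O(K\log N\log(2+\Lambda))$. The product $\mu\Lambda$ is bounded for wavelets, for the DCT and for equal-block DCTs. It never exceeds $\sqrt K$.
- **Converse** (Theorem 3 and Corollary 1). For the same operator, if the basis has $100M^2$ entries of order $\mu$ in distinct rows and columns, one deterministic function bounds the null space constant from both sides, up to logarithmic changes in $d$ and $M$ and a small additive error. Some simple bases need $d$ of order at least $\mu\Lambda$.

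Section 2 fixes notation and reviews earlier work. Section 3 defines the operator and proves the theorems. Section 4 applies them to imaging bases and to TV, and Section 5 lists what remains open.

## 2. BACKGROUND

Let $x=\Psi f\in\mathbb R^N$ with $\Psi$ orthonormal. We observe $y=\Phi x+e\in\mathbb R^M$, where $M\le N$ and $\|e\|_1\le\eta$. The reconstruction is

$$\hat f\in\arg\min\{\|g\|_1:\ \|\Phi\Psi g-y\|_1\le\eta\}.\tag{1}$$

Write $\|f\|_{(K)}$ for the sum of the $K$ largest magnitudes in $f$, and put $\sigma_K(f)=\|f\|_1-\|f\|_{(K)}$. The *null space constant* is

$$\theta_K=\max\{\|g\|_{(K)}:\ \Phi\Psi g=0,\ \|g\|_1\le1\}.$$

For $\eta=0$, program (1) recovers every $K$-sparse $f$ if and only if $\theta_K<1/2$. This forces $M\ge cK\log(N/K)$ [6]. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

Minimality in (1) gives $\|g\|_1\le2\|g\|_{(K)}+2\sigma_K(f)$ for $g=\hat f-f$. Consequently,

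$$\|g\|_{(K)}\le\tfrac14\|g\|_1+\tau\|\Phi\Psi g\|_1\ \ \forall g\quad\Longrightarrow\quad\|\hat f-f\|_1\le4\sigma_K(f)+8\tau\eta.\tag{2}$$

When $\eta=0$, the hypothesis is needed only on the null space.

We describe a basis by two numbers:

$$\mu=\max_{i,j}|\Psi_{ij}|\le1,\qquad\Lambda=\max_i\|\Psi^Te_i\|_{(K)}\le\sqrt K.$$

The triangle and Cauchy–Schwarz inequalities give

$$\Psi f=h+t\quad\Longrightarrow\quad\|f\|_{(K)}\le\Lambda\|h\|_1+\sqrt K\|t\|_2.\tag{3}$$

Earlier guarantees do not give sparse, uniform and sample-optimal recovery in wavelets.

- **Block operators.** The coherence analysis of [2] allows any basis, but treats a fixed signal and multiplies $M$ by $N/B$ for block size $B$.
- **Expanders.** These attain the optimal $M$ with $O(\log(N/K))$ nonzeros per column when $\Psi=I$ [3].
- **Restricted isometries.** Bourgain, Dirksen and Nelson [4] allow very sparse matrices for incoherent bases. With localized atoms, their bounds need column weight at least of order $K$. Restricted isometries in the pixel basis provably require heavy columns [5]. For flat bases, subsampling already achieves the order $K\log K\log N$ [10].
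- **Other settings.** Universality laws cover constant-density matrices [7] and random supports in the proportional regime [8]. Recent sparse embedding results concern a single subspace [9].

Several of our ideas are borrowed. Lower bounds by symmetrization and contraction follow Mendelson's method [11, 12]. The mixed $\ell_1$–$\ell_2$ quantity in Section 3.1 comes from the theory of Rademacher sums [13]. The converse combines the quotient property of Wojtaszczyk [15] with the observation of Guruswami, Manohar and Mosheiff [14] that sparse matrices have compressible null vectors.

We use four standard inequalities. Here $r_k$ are independent uniform signs, $T$ is a bounded set and $p>0$.

**(T1)** $\mathbb E|\sum r_ka_k|\ge\|a\|_2/\sqrt2$ (Khintchine).

**(T2)** If each $\varphi_k$ is 1-Lipschitz and vanishes at 0, then $\mathbb E\exp(p\sup_T\sum r_k\varphi_k(t_k))\le\mathbb E\exp(p\sup_T\sum r_kt_k)$ [16, proof of Theorem 4.12].

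**(T3)** If $S=\sup_T\sum r_kt_k$ and $\|t\|_2\le\rho$ on $T$, then $\mathbb Ee^{p(S-\mathbb ES)}\le e^{Cp^2\rho^2}$ [17, Chapter 6].

**(T4)** Let $X_k$ be independent and centered. Suppose that $|X_kt_k|\le b$ and $\sum t_k^2\,\mathbb EX_k^2\le s^2$ for all $t\in T$, and put $Z=\sup_T|\sum X_kt_k|$. Then $Z\le2\mathbb EZ+C(s\sqrt p+bp)$ with probability at least $1-e^{-p}$ [18]. If $|T|\le N$, then $\mathbb EZ\le C(s\sqrt{\log N}+b\log N)$ [17, Chapter 2].

## 3. STACKED SCRAMBLED BLOCK ENSEMBLE

For $\ell=1,\dots,d$, draw a scrambler $\pi_\ell:\{1,\dots,N\}\to\{1,\dots,m\}$ and uniform signs $\varepsilon_{\ell i}$, all independently. Define

$$(\Phi x)_{\ell k}=\sum_{i:\ \pi_\ell(i)=k}\varepsilon_{\ell i}x_i,\qquad M=dm.\tag{4}$$

Each column $\phi_i$ has exactly $d$ nonzeros, so $\|\Phi z\|_1\le d\|z\|_1$ for all $z$. Applying $\Phi$ takes $O(dN)$ additions. We consider two scramblers.

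- The *exact* scrambler cuts a uniformly permuted list of pixels into $m$ blocks of size $B=N/m$. Each layer is then an SBHE with sign flips that keeps one row of each Hadamard block.
- The *independent* scrambler chooses the values $\pi_\ell(i)$ independently and uniformly. This is the Count-Sketch matrix [19], whose blocks have mean size $B$.

In Section 3.1 we number the $M$ rows by $k$ and write $I_k$ for the support of row $k$.

### 3.1. Behavior of $\Phi\Psi$ in an arbitrary basis

We first record the usual expansion estimate [3].

**Lemma 1** *Let $1\le L\le m/120$ and $d\ge16\log(eN/L)$. For either scrambler, with probability at least $1-1/N$, the following hold for all $L$-sparse $z$ and all choices of signs:*

$$\sum_k\max_{i\in I_k}|z_i|\ge\tfrac78d\|z\|_1,\qquad\|\Phi z\|_1\ge\tfrac34d\|z\|_1.\tag{5}$$

*Proof.* Fix $s\le L$ pixels and reveal their $ds$ assignments one at a time. Each repeats an earlier row with conditional probability at most $2s/m$. Hence at least $ds/8$ repeats occur with probability at most $(16es/m)^{ds/8}\le(s/(eL))^{ds/8}$.

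There are at most $(eN/s)^s$ sets of size $s$. By the hypothesis on $d$, the total failure probability is at most $\sum_{s\le L}(s/(eN))^s\le1/N$.

Outside this failure event, any $s\le L$ pixels meet at least $\frac78ds$ rows. Integrating this over the level sets of $|z|$ gives the first inequality. The second follows from $|(\Phi z)_k|\ge2\max_{I_k}|z_i|-\sum_{I_k}|z_i|$. ∎

For a vector $v$, let $H$ index its $L$ largest magnitudes, with ties broken by index. Put

$$\|v\|_{[L]}=\|v_H\|_1+\sqrt L\,\|v_{H^c}\|_2.$$

This quantity behaves like the $\ell_1$ norm on spikes and like a multiple of the $\ell_2$ norm on flat vectors. The operator controls it in every basis.

**Proposition 1** *Fix an orthonormal $\Psi$. Let $1\le L\le m/120$, $\lambda=\log(eN/L)$ and $d\ge C\lambda$. For either scrambler, with probability at least $1-2/N$, (5) holds and every $v\in\mathbb R^N$ satisfies*

$$\|v\|_{[L]}\le\frac{10}d\|\Phi v\|_1+C\sqrt{\frac\lambda d}\ \sigma_L(\Psi^Tv).\tag{6}$$

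*Proof.* Condition on scramblers that satisfy (5). Put $A=c_0\sqrt{d/\lambda}$, with a small constant $c_0$ chosen below. For $C$ large we have $A\ge1$. By homogeneity, it suffices to prove $\|\Phi v\|_1\ge d/10$ on the set

$$V=\{v:\ \|v\|_{[L]}=1,\ \sigma_L(\Psi^Tv)\le A\}.$$

*Step 1: discretize the large pixels.* For $v\in V$, let $t=v_{H^c}$. Let $z$ be $v_H$ rounded toward zero to multiples of $1/(20L)$. Then

$$\|v_H-z\|_1\le\tfrac1{20},\qquad\|t\|_2\le L^{-1/2},\qquad\|v-z\|_2\le2L^{-1/2}.$$

There are at most $(eN/L)^L(42e)^L\le e^{6L\lambda}$ possible pairs $(H,z)$. Fix one, and let $V'$ be the set of $v\in V$ that produce it. Condition also on the signs in the columns indexed by $H$. Then $\Phi z$ is fixed, and the rows of $\Phi t$, viewed as processes indexed by $v\in V'$, are independent and symmetric.

*Step 2: bound the mean.* By symmetry and Jensen's inequality,

$$\mathbb E\|\Phi z+\Phi t\|_1\ge\max\{\|\Phi z\|_1,\ \mathbb E\|\Phi t\|_1\}.$$

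Split $v$, in decreasing order of magnitude, into groups $v^{(0)}=v_H,v^{(1)},\dots$ of $L$ entries, the last possibly shorter. Put $Q^2=\sum_{j\ge1}\|v^{(j)}\|_1^2$. By (T1), Minkowski's inequality and (5),

$$\sqrt2\,\mathbb E\|\Phi t\|_1\ge\sum_k\Big(\sum_{j\ge1}\max_{i\in I_k}|v^{(j)}_i|^2\Big)^{1/2}\ge\tfrac78dQ.$$

Since $\sqrt L\|v^{(j)}\|_2\le\|v^{(j-1)}\|_1$, we have $1=\|v\|_{[L]}\le2\|v_H\|_1+Q$. So $\|v_H\|_1$ or $Q$ is at least $1/3$. Using also $\|\Phi z\|_1\ge\frac34d(\|v_H\|_1-\frac1{20})$, we obtain

$$\mathbb E\|\Phi z+\Phi t\|_1\ge d/5.\tag{7}$$

*Step 3: bound the deviation.* Let

$$D=\sup_{v\in V'}\big(\mathbb E\|\Phi z+\Phi t\|_1-\|\Phi z+\Phi t\|_1\big).$$

Symmetrize over the rows, and apply (T2) with $\varphi_k(u)=|(\Phi z)_k+u|-|(\Phi z)_k|$. This gives

$$\mathbb Ee^{pD}\le\mathbb Ee^{2pS},\qquad S=\sup_{v\in V'}\langle\xi,v\rangle.$$

Here $\xi$ vanishes on $H$, and its other entries are independent sums of $d$ independent signs.

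Fix $v_0\in V'$. Subtracting $v_0$ from $v$ does not change $\mathbb ES$. The vector $g=\Psi^T(v-v_0)$ satisfies $\|g\|_2\le4/\sqrt L$ and $\sigma_{2L}(g)\le2A$. Its entries beyond the largest $3L$ therefore have magnitude at most $2A/L$ and total magnitude at most $2A$.

Let $\zeta=\Psi^T\xi$, and let $Z$ be the Euclidean norm of the $L$ largest entries of $\zeta$ in magnitude. The preceding bounds give

$$\langle\zeta,g\rangle\le(4\sqrt3+2A)\,Z/\sqrt L.$$

Each $\zeta_j$ is subgaussian with $\mathbb Ee^{\zeta_j^2/(4d)}\le\sqrt2$. Jensen's inequality then gives $\exp(\mathbb EZ^2/(4dL))\le\sqrt2N/L$, so $\mathbb EZ^2\le4dL\lambda$. Thus $\mathbb ES\le CA\sqrt{d\lambda}\le d/80$ if $c_0$ is small enough.

Now (T3), with $\rho^2=d/L$, yields

$$\mathbb Ee^{pD}\le\exp(pd/40+Cp^2d/L).$$

Taking $p=cL$ gives $\mathbb P\{D>d/20\}\le e^{-cdL}$.

*Step 4: take a union bound.* For $d\ge C\lambda$, we have $D\le d/20$ for all pairs $(H,z)$, except with probability $e^{-L\lambda}\le1/N$. By (7), every $v\in V$ then satisfies

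$$\|\Phi v\|_1\ge\frac d5-\frac d{20}-d\|v_H-z\|_1\ge\frac d{10}.\qquad∎$$

Taking $L=2K$ in (6) shows that, in any fixed basis, $O(K\log(eN/K))$ such measurements with $d=O(\log(eN/K))$ distinguish all $K$-sparse signals. The obstruction found in Section 3.4 is therefore specific to the decoder.

### 3.2. Performance bound for localized bases

**Theorem 1** *Fix an orthonormal $\Psi$ and use either scrambler. Suppose that*

$$m\ge120K,\qquad d\ge C(1+\Lambda^2)\log(eN/K).$$

*With probability at least $1-2/N$, for all $f$ and all $e$ with $\|e\|_1\le\eta$, every solution of (1) satisfies*

$$\|\hat f-f\|_1\le4\sigma_K(f)+80(1+\Lambda)\frac\eta d.$$

*Proof.* Take $L=K$ in Proposition 1. For any $g$ and $v=\Psi g$, inequalities (3) and (6) give

$$\|g\|_{(K)}\le(1+\Lambda)\|v\|_{[K]}\le\frac{10(1+\Lambda)}d\|\Phi\Psi g\|_1+\frac14\|g\|_1.$$

Apply (2). ∎

### 3.3. Performance bound for general bases

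Theorem 1 is weak when a pixel is spread over many atoms, since $\Lambda$ is then large. If all atoms have small entries, however, they are also inefficient at cancelling the measurements of a large pixel. The next proposition quantifies this at every scale.

Let $v_1^*\ge v_2^*\ge\cdots$ be the magnitudes of the entries of $v$, and put

$$\tau_L=\Big(\sum_{j>L}(v_j^*)^2\Big)^{1/2},\qquad\beta=\sqrt{\frac{\log N}M},\qquad L_0=\lfloor m/120\rfloor.$$

**Proposition 2** *Fix an orthonormal $\Psi$ and use the independent scrambler, with $m\ge120$ and $d\ge C\log N$. Outside an event of probability $1/N$, if (5) holds with $L=L_0$, then every $v\in\ker\Phi$ and every $1\le L\le L_0$ satisfy*

$$\sum_{j\le L}v_j^*\le C\Big(\beta\sqrt L+\frac{\mu\log N}d\Big)\|\Psi^Tv\|_1+C\beta L\tau_L.\tag{8}$$

*Proof.* Fix $L$ and a set $H$ of $L$ pixels. Choose a $\frac1{10}$-net, in the $\ell_1$ norm, of the unit $\ell_1$ sphere of $\mathbb R^H$, with at most $21^L$ points. For a net point $z$, let $u=\operatorname{sign}(\Phi z)$, with $\operatorname{sign}0=0$. This vector depends only on the columns indexed by $H$, and it has at most $L$ nonzeros in each layer.

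Condition on those columns. The variables $X_{\ell i}=\varepsilon_{\ell i}u_{\ell,\pi_\ell(i)}$, for $i\notin H$, are independent and centered. They are bounded by 1 and have variance at most $L/m$. Moreover,

$$\langle u,\Phi v_{H^c}\rangle=\sum_\ell\sum_{i\notin H}X_{\ell i}v_i.$$

Define the norm

$$F(v)=a_1\|\Psi^Tv\|_1+a_2\|v_{H^c}\|_2+a_3\|v_{H^c}\|_\infty,$$

where

$$a_1=d\beta\sqrt L+\mu\log N,\qquad a_2=d\beta L,\qquad a_3=L\log N.$$

Let $Z=\sup_{F(v)\le1}|\langle u,\Phi v_{H^c}\rangle|$. The second part of (T4), with $s^2=dL/m$ and $b=\mu$, gives

$$\mathbb EZ\le\frac1{a_1}\,\mathbb E\max_j\Big|\sum_\ell\sum_{i\notin H}X_{\ell i}\Psi_{ij}\Big|\le C.$$

On the unit ball of $F$, the variance of the sum is at most $dL/(ma_2^2)=1/(L\log N)$. Each summand is at most $1/a_3=1/(L\log N)$.

Apply the first part of (T4) with $p=CL\log N$. It shows that $Z\le C$ for all of the at most $(21N)^L$ pairs $(H,z)$, except with probability $N^{-2}$. A union bound over $L$ gives the stated exceptional event.

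Now let $v\in\ker\Phi$ be nonzero, and let $H$ index its $L$ largest magnitudes. Choose $z$ within $\frac1{10}$ of $v_H/\|v_H\|_1$. By (5),

$$\tfrac d2\|v_H\|_1\le\big(\|\Phi z\|_1-\tfrac d{10}\big)\|v_H\|_1\le\langle u,\Phi v_H\rangle=-\langle u,\Phi v_{H^c}\rangle\le CF(v).$$

The last term of $F(v)$ is at most $\|v_H\|_1\log N$. Since $d\ge C\log N$, it can be absorbed on the left. Dividing by $d$ gives (8). ∎

**Theorem 2** *Under the hypotheses of Proposition 2, the following hold with probability at least $1-3/N$.*

*(a) Let $\mu(\log N)/d\le\alpha\le\sqrt{(\log N)/d}$, and put*

$$\kappa=\min\Big\{\log(em),\ \log\frac{e\log N}{d\alpha^2}\Big\}.$$

*Every $v\in\ker\Phi$ with $\|\Psi^Tv\|_1\le1$ can be written as $v=h+t$, where*

$$\|h\|_1\le C\alpha,\qquad\|t\|_2\le C\sqrt{\frac{\kappa\log N}M}.\tag{9}$$

*(b) Suppose in addition that*

$$d\ge C(1+\mu\Lambda)\log N,\qquad M\ge CK\log N\log(2+\Lambda).\tag{10}$$

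*Then $\theta_K\le1/4$. Hence, for $\eta=0$, program (1) gives $\|\hat f-f\|_1\le4\sigma_K(f)$ for every $f$.*

*Proof.* Work on the events of Proposition 2 and of Proposition 1 with $L=L_0$. Note that $m\beta^2=(\log N)/d$ is as small as we wish, and that $\kappa\ge1$. Inequality (6) gives $\tau_{L_0}\le C\beta$.

Let $s=\min\{L_0,\lfloor\alpha^2/\beta^2\rfloor\}$. Let $h$ retain the $s$ largest magnitudes of $v$, and put $t=v-h$. For $s<j\le L_0$ we have $\alpha\le\beta\sqrt j$, so (8) gives

$$v_j^*\le C\beta(j^{-1/2}+\tau_s).$$

Also $\sum_{s<j\le L_0}1/j\le\kappa$. Squaring and summing,

$$\tau_s^2\le\tau_{L_0}^2+C\beta^2\kappa+Cm\beta^2\tau_s^2.$$

The last term can be absorbed, so $\|t\|_2=\tau_s\le C\beta\sqrt\kappa$.

If $s=0$, then $h=0$. Otherwise, (8) with $L=s$ gives

$$\|h\|_1\le C\alpha+C\beta^2s\sqrt\kappa\le C\alpha(1+\alpha\sqrt\kappa).$$

Since $\log(eu)\le u$, we have $\alpha^2\kappa\le(\log N)/d\le1$. This proves (a).

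For (b), take $\alpha=\min\{c/\Lambda,\sqrt{(\log N)/d}\}$ with $c$ small. By (10), this value is admissible and $\kappa\le C\log(2+\Lambda)$. Inequalities (3) and (9) now give

$$\theta_K\le C\Lambda\alpha+C\sqrt{K\kappa(\log N)/M}\le\tfrac14.$$

The error bound follows from (2). ∎

### 3.4. A converse

For $\nu>0$, define the norm

$$\mathcal N_\nu(v)=\min_{v=h+t}\Big(\frac d\nu\|h\|_1+\sqrt M\,\|t\|_2\Big).$$

Theorem 2(a), with the smallest admissible $\alpha$, says that

$$\mathcal N_\mu(v)\le C\log N\,\|\Psi^Tv\|_1\qquad\text{for all }v\in\ker\Phi.\tag{11}$$

Conversely, a vector that is small in this norm can be cancelled at little $\ell_1$ cost.

**Theorem 3** *Use the independent scrambler. Suppose that $\Psi$ has $100M^2$ entries of magnitude at least $\mu_*>0$, lying in distinct rows and distinct columns. For each fixed $f$, with probability at least $0.9$ there is a vector $w$ such that*

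$$\Phi\Psi w=\Phi\Psi f,\qquad\|w\|_1\le40\,\mathcal N_{\mu_*}(\Psi f).$$

*Proof.* Put $q(y)=\min\{\|w\|_1:\Phi\Psi w=y\}$.

*Step 1: cancel small Euclidean errors.* The columns $\phi_i$ are independent, with $\mathbb E\phi_i\phi_i^T=I/m$ and $\|\phi_i\|_2^2=d$. Hence

$$\mathbb E\Big\|\frac mN\Phi\Phi^T-I\Big\|_F^2\le\frac{M^2}N\le\frac1{100}.$$

The event $G=\{\Phi\Phi^T\succeq\frac N{2m}I\}$ therefore has probability at least $0.96$. On $G$, the least-norm solution of $\Phi x=y$ has $\|x\|_2\le\sqrt{2m/N}\|y\|_2$. Thus $q$ is a norm on $\mathbb R^M$, and

$$q(y)\le\sqrt{2m}\,\|y\|_2.\tag{12}$$

Since $\mathbb E\|\Phi t\|_2^2=d\|t\|_2^2$, we get $\mathbb E[q(\Phi t)1_G]\le\sqrt{2M}\|t\|_2$ for each fixed $t$.

*Step 2: cancel one pixel.* Fix a pixel $i$. Write the given entries as $\Psi_{p,j(p)}$, and discard the one in row $i$ if there is one. Let $P$ be the set of remaining rows and $n=|P|$, so that $n\ge4m^2$. Define

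$$Y_p=\langle\phi_p,\phi_i\rangle,\qquad w=\frac mn\sum_{p\in P}\frac{Y_p}{\Psi_{p,j(p)}}\,e_{j(p)}.$$

Each $Y_p$ is an integer, so $\mathbb E|Y_p|\le\mathbb EY_p^2=d/m$. This gives $\mathbb E\|w\|_1\le d/\mu_*$.

Put $T_{bp}=\Psi_{b,j(p)}/\Psi_{p,j(p)}$. Then $T_{pp}=1$ and $\sum_bT_{bp}^2\le\mu_*^{-2}$. The residual is

$$\Phi\Psi w-\phi_i=\frac mn\sum_{p\in P}\Big(\phi_pY_p-\frac{\phi_i}m\Big)+\frac mn\sum_{p\in P}\sum_{b\ne p}T_{bp}\phi_bY_p.$$

Given $\phi_i$, the terms of the first sum are independent and centered. Flipping the signs of whole columns preserves the law of $\Phi$. This shows that the term $(b,p)$ of the second sum is uncorrelated with every other term of either sum, except possibly the term $(p,b)$. Since $\mathbb E\|\phi_bY_p\|_2^2=d^2/m$ for all $b$,

$$\mathbb E\|\Phi\Psi w-\phi_i\|_2^2\le\frac{m^2}{n^2}\cdot\frac{2d^2}m\sum_{b,p}T_{bp}^2\le\frac{2md^2}{n\mu_*^2}.$$

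Cancelling this residual by (12) gives

$$\mathbb E[q(\phi_i)1_G]\le\frac d{\mu_*}\Big(1+\frac{2m}{\sqrt n}\Big)\le\frac{2d}{\mu_*}.$$

*Step 3: combine.* Apply Steps 1 and 2 to an optimal decomposition $\Psi f=h+t$. The triangle inequality gives $\mathbb E[q(\Phi\Psi f)1_G]\le2\mathcal N_{\mu_*}(\Psi f)$. By Markov's inequality, the conclusion fails with probability at most $0.05+0.04$. ∎

To compare the two directions, define the deterministic quantity

$$\gamma_K(\nu,\rho)=\max\{\|f\|_{(K)}:\ \|f\|_1\le1,\ \mathcal N_\nu(\Psi f)\le\rho\}.$$

**Corollary 1** *Assume the hypotheses of Proposition 2 and Theorem 3, and fix $0<\delta<1$. With probability at least $0.9-3/N$,*

$$\gamma_K(\mu_*,\delta/40)-2\delta\ \le\ \theta_K\ \le\ \gamma_K(\mu,C\log N).$$

*Proof.* The upper bound is (11). For the lower bound, let $f$ attain $\gamma=\gamma_K(\mu_*,\delta/40)$. Theorem 3 provides $w$ with $\|w\|_1\le\delta$ and $\Phi\Psi(f-w)=0$. Therefore $\theta_K\ge(\gamma-\delta)/(1+\delta)\ge\gamma-2\delta$. ∎

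Multiplying $\rho$ by $a$ has the same effect on $\gamma_K$ as dividing $d$ by $a$ and $M$ by $a^2$. So, when $\mu_*$ is comparable to $\mu$ and $\delta$ is fixed, the two values of $\gamma_K$ differ only by a factor $O(\log N)$ in $d$ and $O(\log^2N)$ in $M$.

## 4. CONSEQUENCES FOR IMAGING

**Wavelets.** Consider a periodized orthonormal wavelet basis with a bounded, compactly supported scaling function $\varphi$, such as a Haar or Daubechies basis [20]. Before periodization, a level-$j$ atom has $O(2^j)$ nonzero entries. These entries are inner products of the wavelet, or of $\varphi$, with the functions $2^{j/2}\varphi(2^j\cdot-k)$. They are therefore $O(2^{-j/2})$.

Each pixel meets $O(1)$ atoms per level. Summing over levels shows that $\Lambda$ is bounded by a constant depending only on the filter. The same holds for the usual separable bases in two dimensions. Theorem 1, with $m=120K$, gives

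$$M=O(K\log(eN/K)),\qquad d=O(\log(eN/K)).$$

Equivalently, fix a large block size $B$. The sampling rate $O((\log B)/B)$ then recovers all images with at most $N/(120B)$ nonzero wavelet coefficients. This holds for arbitrarily large $N$, and sampling takes $O(N)$ operations.

A single scrambler cannot give such a guarantee. If $\Phi$ is block diagonal after one permutation and $M<N$, some block has at most $MB/N$ rows. There is then a null vector supported on at most $MB/N+1$ pixels. It has $O((MB/N+1)\log N)$ nonzero wavelet coefficients, so uniform recovery requires $MB/N+1\ge cK/\log N$.

**Total variation.** Let the image be a square whose side is a power of two. Let $\nabla x$ list the differences between horizontally or vertically adjacent pixels.

**Corollary 2** *For either scrambler, let $m\ge120K$ and $d\ge C\log^3N$. With probability at least $1-2/N$, for every $x$ and every $\|e\|_1\le\eta$, each minimizer $\hat x$ of $\|\nabla z\|_1$ subject to $\|\Phi z-y\|_1\le\eta$ satisfies*

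$$\|\hat x-x\|_2\le\tfrac14\sigma_K(\nabla x)+40\eta/d.$$

*Proof.* We pass through the Haar basis $\Psi$, as Needell and Ward do [21]. A nonconstant Haar atom on a square of side $n$ has entries $\pm1/n$. Pairing pixels at distance $n/2$ shows that its coefficient is at most half the variation inside that square. Summing over squares and levels gives $\sigma_K(\Psi^Tv)\le C\log N\,\|\nabla v\|_1$ for all $v$.

For $v=\hat x-x$, Proposition 1 now gives

$$\|v\|_{[K]}\le20\eta/d+\tfrac1{16}\|\nabla v\|_1.$$

The operator $\nabla$ has norm at most 4 on both $\ell_1$ and $\ell_2$, so $\|\nabla v\|_{(K)}\le4\|v\|_{[K]}$. Minimality gives $\|\nabla v\|_1\le2\|\nabla v\|_{(K)}+2\sigma_K(\nabla x)$. Combine these inequalities and use $\|v\|_2\le\|v\|_{[K]}$. ∎

**Equal block transforms.** For the DCT, in one or two dimensions, or the Hadamard transform on blocks of $n$ pixels, we have $\mu\le2/\sqrt n$ and $\Lambda\le\sqrt{\min(n,K)}$. Hence $\mu\Lambda\le2$ for every $n$, including $n=N$.

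**Mixed block sizes.** Let $\Psi$ be block diagonal, with one normalized Hadamard block of order $n_1$ and all others of order $n_2$, where $n_2\le n_1\le K$. Then $\mu\Lambda=\sqrt{n_1/n_2}$.

A pixel in the first block has a $K$-sparse coefficient vector of $\ell_1$ norm $\sqrt{n_1}$. If $N-n_1\ge100M^2$, Theorem 3 applies with $\mu_*=\mu$. With probability at least $0.9$, it gives a coefficient vector with the same measurements and norm at most $40d\sqrt{n_2}$. Thus $\ell_1$ minimization fails whenever

$$d<\mu\Lambda/40.$$

In this range of $M$, the condition on $d$ in (10) is therefore sharp up to a factor $O(\log N)$. Taking $n_2=1$ and $n_1=K$, a power of two, shows that the worst basis needs $d$ of order at least $\sqrt K$.

**Table 1.** Sufficient orders for recovering all $K$-sparse signals by (1). The last two rows use the independent scrambler.

| Basis | $d$ | $M$ |
|---|---|---|
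| Fixed Haar or Daubechies filter; blocks of bounded size | $\log(eN/K)$ | $K\log(eN/K)$ |
| DCT or Hadamard on equal blocks of $n$ pixels | $\log N$ | $K\log N\log(2+\min(n,K))$ |
| Any fixed orthonormal basis | $\sqrt K\log N$ | $K\log N\log(2K)$ |

## 5. CONCLUSIONS

Sparse pixel-domain measurements and ordinary $\ell_1$ minimization recover all wavelet-sparse images from the optimal order of samples. The density assumption of [1] can be replaced, for the stacked ensemble, by a bound on $\mu\Lambda$. Some such condition is necessary, as bases with mixed block sizes show.

Several questions remain. The factor $\log(2+\Lambda)$ in (10) may be removable. The converse covers only $M\le\sqrt N/10$ and needs many entries near the largest one. The proofs use fully random scramblers and signs, so they do not cover the congruential permutation of [1]. Finally, our constants are not optimized: they show that a bounded block size suffices for wavelets, but not that the value 32 does.
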